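\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Influence with Hidden Agents on Orientable Surfaces:\\ Small Networks and Decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The article studies influence in threshold models of social networks when the number of hidden agents is unlimited and the network is only known to be drawn without crossings on an orientable surface of genus $g$. The main result is that the final outcomes of any $m$ seed sets of observed agents, as seen on the $k$ observed agents, are reproduced by a network with $O(m^6(k+g))$ agents on the same surface. As a consequence, for each $g$ the propositional logic of influence is decidable, and it is coNP-complete. These logics are pairwise different and stronger than Armstrong's system. Reproducing all $2^k$ seed sets can require $2^{\Omega(k)}$ agents, even if the original network is planar.
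\end{abstract}

\section{Introduction}

Suppose that a company follows a small panel of customers. It gives free samples of a product to some of them and records which members of the panel eventually adopt the product. Most of the diffusion takes place among people whom the company never sees. In this article we ask what such records can reveal about the topology of the whole social network.

We use the threshold model~\cite{g78}, in which an agent adopts the product once the total influence of the earlier adopters reaches her threshold. Following Azimipour and Naumov~\cite{an16}, we write $A\rhd B$ if seeding the group $A$ leads to adoption by the whole group $B$. They axiomatized and decided the properties of this relation that hold for a given weighted graph. Their system consists of Armstrong's axioms~\cite{a74} and the Lighthouse axiom, which rests on the fact that a group reached from outside has a first adopter. They also asked about a given unweighted graph. In both settings every agent is known in advance.

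We allow any finite number of \emph{hidden} agents, with unknown connections, weights and thresholds. If the graph is arbitrary, then Armstrong's axioms are the only laws that survive. Topology changes this. Consider, for example, the observations
$$a\rhd c,\qquad b\rhd d,\qquad \neg(b\rhd c),\qquad \neg(a\rhd d).$$
Repeated use of the lighthouse argument gives a path from $a$ to $c$ whose agents are reached by $a$ but not by $b$. Similarly, there is a path from $b$ to $d$ whose agents are reached by $b$ but not by $a$. These paths are disjoint, whatever the hidden agents do. Several such observations together can rule out every planar network.

Thus each surface has its own logic of influence. It is not evident that this logic is decidable, because a network that explains given observations might need very many hidden agents. Related problems show that the danger is real. String graphs can require exponentially many crossings~\cite{km91}, and quantifier-free logics of connected regions in the plane are undecidable~\cite{knpz13}.

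The main result of this article, Theorem~\ref{main}, is that small explanations always exist. Take a threshold network on an orientable surface of genus $g$, a set of $k$ observed agents, and $m$ seed sets of observed agents. Then some threshold network on the same surface, with
$$O(m^6(k+g))$$
agents, has the same final outcomes on the observed agents. This bound does not depend on the size, the degrees or the weights of the original network. We deduce that the logic of each such surface is decidable and show that it is coNP-complete (Theorem~\ref{complexity}). We also show that $2^{\Theta(k)}$ is the worst-case size needed to reproduce the entire influence relation of a planar network on $k$ agents (Theorem~\ref{lower}).

The small network is built anew, as follows. We keep a bounded number of the original agents, replace each cascade with a region on the surface, and pull the boundaries of the regions tight in a hyperbolic metric. The cells of the resulting arrangement become agents, and a majority agent is placed at each crossing. The lighthouse argument bounds the number of crossings. It also makes the new cascades convex in a suitable sense, and this forces them to reach every observed agent that the old ones reached.

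The closest earlier work concerns planar monotone circuits. McColl~\cite{m85} determined which symmetric threshold functions they compute. Beynon and Buckle~\cite{bb87} gave a criterion for a monotone function to have such a circuit. Their circuits are acyclic, use AND and OR gates, and have their inputs in a given order on one face. Our networks have feedback, arbitrary threshold gates, and observed agents in arbitrary positions. The path argument above is essentially the one that Gajardo and Goles~\cite{gg06} used to exclude crossings in sandpiles. Small equivalent networks are known for reachability~\cite{ghp17} and for cuts~\cite{kr13,kpz17} in planar graphs. We know of no earlier size bound or decision procedure for threshold networks with hidden agents on a surface, including the sphere.

Our regions are relatives of the non-piercing regions studied by Raman and Ray~\cite{rr20}. The convexity argument in Lemma~\ref{convex} is in the spirit of the sweeping theorems of Snoeyink and Hershberger~\cite{sh89} and of Dalal, Gangopadhyay, Raman, and Ray~\cite{dgrr24}. The double crossing that it excludes is also forbidden in Postnikov's strand diagrams~\cite{p06}.

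Section~\ref{syntax} defines the language and its semantics, and Section~\ref{star} proves the path form of the Lighthouse principle. Section~\ref{examples} gives examples of topological laws. Section~\ref{small} proves the main result. Sections~\ref{decidability} and~\ref{lowersection} treat decidability and the lower bound, and Section~\ref{conclusion} concludes.

\section{Syntax and Semantics}\label{syntax}

\begin{definition}
A social network is a triple $N=(\mathcal A,w,\theta)$, where $\mathcal A$ is a finite set of agents, $w:\mathcal A^2\to[0,\infty)$, and $\theta:\mathcal A\to[0,\infty)$. For $A\subseteq\mathcal A$, let $\|A\|_v=\sum_{u\in A}w(u,v)$ and
$$A^0=A,\qquad A^{t+1}=A^t\cup\{v\mid \|A^t\|_v\ge\theta(v)\},\qquad A^*=\bigcup_{t\ge0}A^t.$$
\end{definition}

An agent \emph{adopts} at the first time $t$ at which she belongs to $A^t$. The values $w(v,v)$ play no role, and we take them to be zero. If $w(u,v)>0$, then $(u,v)$ is an \emph{arc} and $u$ is an \emph{influencer} of $v$. The \emph{graph} of $N$ is obtained by forgetting the directions of the arcs. The \emph{genus} of $N$ is the orientable genus of this graph. Networks of genus $0$ are \emph{planar}.

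\begin{definition}
Formulas are Boolean combinations of atomic formulas $A\rhd B$, where $A$ and $B$ are finite sets of names. A formula can be evaluated in any network whose agents include the names occurring in it, with $N\vDash A\rhd B$ if $B\subseteq A^*$. The logic $L_g$ is the set of formulas true in all such networks of genus at most $g$.
\end{definition}

Apart from the presence of unnamed agents, this is the semantics of~\cite{an16}. An \emph{observation} is an atomic formula or the negation of one.

\section{Properties of Star Closure}\label{star}

Call a set $C$ \emph{closed} if $\|C\|_v<\theta(v)$ for each $v\notin C$. Then $A^*$ is the least closed set containing $A$.

\begin{lemma}\label{path}
If $C$ is closed and $v\in A^*\setminus C$, then $A^*\setminus C$ contains a path $v_0,\dots,v_r=v$ such that $v_0\in A$ and each $v_s$ with $s<r$ is an influencer of $v_{s+1}$ who adopts before $v_{s+1}$.
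\end{lemma}
\begin{proof}
We use induction on the time at which $v$ adopts. If $v\in A$, take $r=0$. If $v$ adopts at time $t+1$, then $\|A^t\|_v\ge\theta(v)>\|C\|_v$. Thus $v$ has an influencer in $A^t\setminus C$, to whom the induction hypothesis applies.
\end{proof}

\section{Axioms and Examples}\label{examples}

Armstrong's axioms are the following, where a comma denotes union:
\begin{enumerate}
\item Reflexivity: $A\rhd B$ for $B\subseteq A$;
\item Transitivity: $A\rhd B\to(B\rhd C\to A\rhd C)$;
\item Augmentation: $A\rhd B\to A,C\rhd B,C$.
\end{enumerate}
They are sound~\cite{an16}. With hidden agents and an unrestricted graph they are also complete, by a standard construction (compare~\cite{nt16}). Given a finite set $X$ of atomic formulas, give each named agent threshold $1$. For each $A\rhd B$ in $X$, add an agent with threshold $|A|$ who receives influence $1$ from each member of $A$ and has influence $1$ on each member of $B$. The atomic formulas about the named agents that hold in this network are exactly those derivable from $X$. In particular, unrestricted satisfiability of a list of observations can be tested in polynomial time.

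We now give laws that depend on topology. Let $H$ be a simple graph without isolated vertices. Obtain $H'$ by replacing each edge $e=uv$ with a path $u,u_e,v_e,v$, and let $V'$ be the vertex set of $H'$. Use the members of $V'$ as names, together with a name $t_f$ for each edge $f$ of $H'$. Define
$$\kappa_H=\bigwedge_{f=\{a,b\}\in E(H')}\big(a\rhd t_f\;\wedge\; b\rhd t_f\;\wedge\;\neg((V'\setminus f)\rhd t_f)\big).$$
The use of subdivisions to extract a minor is familiar from region intersection graphs~\cite{l17}.

\begin{proposition}\label{minor}
Formula $\kappa_H$ holds in a network whose graph is a subdivision of $H$. The graph of every network satisfying $\kappa_H$ has $H$ as a minor.
\end{proposition}
\begin{proof}
For the first claim, let all thresholds be $1$ and let both ends of each $f$ have influence $1$ on $t_f$.

Suppose now that $N\vDash\kappa_H$. By Lemma~\ref{path}, for each $f$ there is a connected set $P_f$ such that
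$$f\subseteq P_f\subseteq f^*\setminus(V'\setminus f)^*.$$
If $f\cap f'=\varnothing$, then $P_{f'}\subseteq(V'\setminus f)^*$, so $P_f\cap P_{f'}=\varnothing$. Hence the sets $B_v=\bigcup_{e\ni v}P_{\{v,v_e\}}$, for $v\in V(H)$, are connected and pairwise disjoint. The sets $M_e=P_{\{u_e,v_e\}}$, for $e=uv$, are also connected and pairwise disjoint. Finally, $M_e$ meets $B_u$, $B_v$, and no other $B_x$. Therefore, $H$ is a minor of the graph of $N$.
\end{proof}

\begin{corollary}
Armstrong's axioms are incomplete for every class of networks whose graphs exclude a fixed minor. Moreover, $L_0\supsetneq L_1\supsetneq\cdots$, and the intersection of these logics is Armstrong's system.
\end{corollary}
\begin{proof}
Such a class validates $\neg\kappa_{K_n}$ for large $n$, although $\kappa_{K_n}$ is satisfiable. If $H$ has genus $g+1$, then $\neg\kappa_H\in L_g\setminus L_{g+1}$. The last claim holds because every network has finite genus.
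\end{proof}

\section{Small Networks}\label{small}

In this section we prove the main result, which is stated at its end as Theorem~\ref{main}. Fix a network $N$ drawn on the closed orientable surface $\Pi$ of genus $g$, a set $T$ of $k\ge1$ \emph{observed} agents, and sets $A_1,\dots,A_m\subseteq T$, where $m\ge1$. The other agents are \emph{hidden}. The diffusion from $A_i$ is \emph{experiment $i$}, and $S_i=A_i^*$. Another network whose agents include $T$ \emph{agrees} with $N$ if it has the same sets $A_i^*\cap T$.

\subsection{Preliminaries}

We use Euler's formula in the following form. If a nonempty graph drawn on $\Pi$ has $V$ vertices and $E$ edges, and $F$ of its faces are open discs, then
\begin{equation}\label{euler}
V-E+F\ge2-2g.
\end{equation}

A \emph{relay} is a hidden agent with exactly one influencer, whose influence reaches her threshold.

\begin{lemma}\label{prepare}
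To find a small network of genus at most $g$ that agrees with $N$, we may assume that
\begin{enumerate}
\item all thresholds are positive, and no two agents influence each other;
\item there is a set of \emph{principal} agents, containing $T$, outside which every agent is a relay;
\item each principal agent has at most $2m$ neighbours, and distinct principal agents are at distance at least three.
\end{enumerate}
\end{lemma}
\begin{proof}
Delete the agents in $\varnothing^*$ and subtract their influence from the remaining thresholds, which stay positive. Deleted observed agents can be restored at the end as isolated agents with threshold $0$. If no observed agent remains, there is nothing more to do. Declare the remaining agents principal.

For an agent $v$, let $B_i$ be the set of agents who adopt before $v$ in experiment $i$, with $B_i=S_i$ if $v\notin S_i$. The vector $(\|B_i\|_v)_{i\le m}$ is a nonnegative combination of the vectors $(1_{u\in B_i})_{i\le m}$, one for each influencer $u$. By Carath\'eodory's theorem for cones, it is a nonnegative combination of at most $m$ of them. Use the new coefficients as weights, for all $v$ at once. By induction on time, each experiment runs as before.

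Draw opposite arcs separately. Around each agent, the incoming arcs divide the outgoing arcs into at most $m$ consecutive groups. Route each group through one new relay. Finally, subdivide every arc with two relays, keeping its weight on the last of the three new arcs.
\end{proof}

From now on $N$ has these properties. In particular, $\varnothing$ is closed.

\subsection{Junctions}

We first choose the agents that will be kept. An arc $(u,v)$ is \emph{strong} if every $S_j$ that contains $u$ also contains $v$. A hidden agent $v$ is \emph{simple} if, in each experiment in which she adopts, some earlier adopter has a strong arc to $v$. Hidden agents with at most one influencer are simple.

Let $v\notin S_j$, and let $x,x'\in S_j$ be distinct influencers of $v$. A \emph{$j$-pocket} for $x,x'$ at $v$ is a closed disc in $\Pi$ that contains no agent of $T\setminus S_j$ and is bounded by a cycle made of the path $x,v,x'$ and a path inside $S_j$.

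\begin{definition}
A \emph{confluence} is a hidden agent $v$ who is not simple and such that, whenever $v\notin S_j$, every two of her influencers in $S_j$ have a $j$-pocket at $v$. A \emph{junction} is an agent who is neither simple nor a confluence.
\end{definition}

All observed agents are junctions. All junctions and confluences are principal.

\begin{lemma}\label{junctions}
There are $O(m^2(k+g))$ junctions.
\end{lemma}
\begin{proof}
Let $v$ be a hidden junction. Choose $j$ with $v\notin S_j$ and influencers $x,x'\in S_j$ that have no $j$-pocket. In some experiment $v$ adopts although no earlier adopter has a strong arc to her. By Lemma~\ref{path}, one of these earlier adopters is an influencer $y\notin S_j$. Since $(y,v)$ is not strong, there is $b$ such that $y\in S_b\setminus S_j$ and $v\notin S_b$.

Suppose that $n$ hidden junctions give the same pair $(j,b)$. By Lemma~\ref{path}, each of the disjoint sets $S_j$ and $S_b\setminus S_j$ is spanned by a forest with exactly one observed agent in each tree. Contract these trees. Keep only the $k$ observed agents, the $n$ junctions, and the three edges $vx,vx',vy$ at each of these junctions. The result is a bipartite multigraph on $\Pi$.

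A disc face of length two would be bounded by edges $vx$ and $vx'$ leading to the same tree. After undoing the contraction, it would give a $j$-pocket for $x,x'$. Hence all disc faces have length at least four, and~(\ref{euler}) gives
$$(k+n)-3n+\tfrac32n\ge2-2g.$$
Thus $n\le2k+4g$. There are at most $m^2$ pairs $(j,b)$.
\end{proof}

\subsection{Territories}

Thicken the drawing so that each agent $v$ occupies a closed disc $D_v$. Discs of neighbours share one boundary segment, which their edge crosses, and other discs are disjoint. If $v$ is a confluence, divide $D_v$ into
\begin{itemize}
\item a central disc around $v$, called the \emph{hub};
\item a narrow \emph{spoke} for each influencer $x$, running along the edge $xv$ from the hub to the middle of the segment $D_x\cap D_v$;
\item the \emph{sectors} between consecutive spokes.
\end{itemize}
The \emph{tiles} are the hubs, spokes, sectors, undivided discs, and the closures of the components of the rest of $\Pi$. Exactly three tiles meet at each corner, so every union of tiles is a subsurface.

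\begin{definition}
Let $U_j^0$ be the union of the discs $D_x$ with $x\in S_j$, the spokes of these agents $x$ at confluences, and the hubs of those spokes. The \emph{territory} $U_j$ is obtained by adding to $U_j^0$ every component of $\Pi\setminus U_j^0$ that contains no observed agent. Let $Y_j=\Pi\setminus U_j$.
\end{definition}

Each territory is a union of tiles. For an observed agent $v$,
\begin{equation}\label{observed}
D_v\subseteq U_j\quad\text{if and only if}\quad v\in S_j.
\end{equation}
Every $j$-pocket at a confluence lies in $U_j$, because its boundary lies in $U_j^0$.

\begin{lemma}\label{gap}
Suppose that $D_v$ meets $Y_j$. Then $D_v\cap Y_j$ is connected. Moreover, if $v_0,\dots,v_r=v$ is a path that starts at an observed agent and avoids $S_j$, then all the segments $D_{v_{s-1}}\cap D_{v_s}$ lie in $Y_j$.
\end{lemma}
\begin{proof}
For $u\notin S_j$, call the components of $D_u\setminus U_j^0$ the gaps of $u$. If $u$ has two distinct gaps, then $u$ is a confluence, and the gaps are separated by the hub and two spokes in $U_j^0$. The pocket for these two spokes contains exactly one of the two gaps. Hence at most one gap lies in $Y_j$, which proves the first claim.

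Let $\gamma_s$ and $\gamma'_s$ be the gaps of $v_s$ that contain the segments shared with $D_{v_{s-1}}$ and $D_{v_{s+1}}$, respectively. At the ends, let $\gamma_0$ be the only gap of $v_0$, and let $\gamma'_r=D_v\cap Y_j$. Suppose that $\gamma_s\ne\gamma'_s$, and take a pocket separating these gaps. Its boundary meets no disc of the path other than $D_{v_s}$. Since $v_0\in T\setminus S_j$ is outside the pocket, so is $\gamma_s$. Then $\gamma'_s$ and all later discs are inside the pocket, contrary to $\gamma'_r\subseteq Y_j$.

Thus $\gamma_s=\gamma'_s$ for all $s$. These gaps form a connected subset of $\Pi\setminus U_j^0$ containing $v_0$, so they lie in $Y_j$.
\end{proof}

\begin{lemma}\label{spoke}
If $v\in S_i$ is a confluence and $D_v$ meets $Y_j$, then some influencer who adopts before $v$ in experiment $i$ has the interior of her spoke in $Y_j$.
\end{lemma}
\begin{proof}
Here $v\notin S_j$. Apply Lemma~\ref{gap} to the path in $S_i\setminus S_j$ given by Lemma~\ref{path}, and take the last agent before $v$.
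\end{proof}

A \emph{step} is an ordered pair $(\sigma,\sigma')$ of tiles with a common side such that every territory containing $\sigma$ contains $\sigma'$.

\begin{lemma}\label{steps}
The following pairs are steps:
\begin{enumerate}
\item the tile of $D_u$ adjacent to $D_v$, followed by $D_v$, if $(u,v)$ is strong and $v$ is simple;
\item $D_x$ followed by the spoke of $x$ at a confluence;
\item a spoke followed by its hub.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case, the tile of $D_u$ is either $D_u$ or a sector. Thus in all cases $\sigma\subseteq U_j^0$ implies $\sigma'\subseteq U_j^0$. If $\sigma'\not\subseteq U_j$, then neither tile lies in $U_j^0$. Their interiors therefore lie in the same component of $\Pi\setminus U_j^0$, and $\sigma\not\subseteq U_j$.
\end{proof}

The next lemma is the Lighthouse principle for territories.

\begin{lemma}\label{roots}
Every component of $\operatorname{int}(U_i)\setminus U_j$ contains an observed agent.
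\end{lemma}
\begin{proof}
Let $C$ be such a component. From a point of $C$, follow a path in $Y_j$ to an observed agent. If the path starts in one of the components added to $U_i^0$, then it must leave that component, and it does so at a point of $U_i^0$ interior to $U_i$. Hence $C$ meets $U_i^0$, and so it contains the interior of a tile of $U_i^0$.

If this tile is a hub or a spoke of a confluence outside $S_i$, go backwards along the steps of Lemma~\ref{steps} to the disc of an influencer in $S_i$. The tiles visited are not in $U_j$. In all cases, therefore, $C$ meets the interior of $D_v$ for some $v\in S_i\setminus S_j$.

Lemma~\ref{path} gives a path in $S_i\setminus S_j$ from an observed agent to $v$. Its discs lie in $U_i$. By Lemma~\ref{gap}, their common segments lie in $Y_j$, and each disc has connected intersection with $Y_j$. Hence $C$ contains this observed agent.
\end{proof}

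Let $\Sigma$ be $\Pi$ with the interiors of the junction discs removed. It is a connected surface with nonempty boundary. The neighbours of junctions are called \emph{ports}. Let $p$ be the total number of junctions and ports. By Lemmas~\ref{prepare} and~\ref{junctions},
$$p=O(m^3(k+g)).$$

The \emph{walls} of $j$ are the components of the frontier of $U_j\cap\Sigma$ in $\Sigma$. They are disjoint simple closed curves and simple arcs with ends on $\partial\Sigma$. We orient them with $U_j$ on the left.

\begin{lemma}\label{walls}
There are $O(p+g)$ walls of $j$. No closed wall bounds a disc in $\Sigma$, and no two closed walls of $j$ bound an annulus in $\Sigma$.
\end{lemma}
\begin{proof}
Every component of $Y_j$ contains an observed agent by definition, and every component of $U_j$ contains one by Lemma~\ref{path}. A disc or an annulus as in the statement would contain a whole component, although $\Sigma$ contains no observed agent. There are at most $k$ components in all, so at most $k+g$ closed curves separate them. Finally, $\partial\Sigma$ has two corners for each port, and at most one wall of $j$ ends at each corner.
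\end{proof}

Let $\widehat\Sigma$ be the universal cover of $\Sigma$. Its interior is a plane. By Lemma~\ref{walls}, each lift of a wall meets this plane in a properly embedded line. We call the open left side of a lifted wall its \emph{inner side}.

\subsection{Replaying an Experiment}

Choose a \emph{base point} in the disc of each simple agent, in each hub, and in each sector. For a port, take the midpoint of the segment shared with her junction. All other base points are interior to their tiles. Draw the following \emph{links} in $\Sigma$, without crossings:
\begin{itemize}
\item for each strong arc $(u,v)$ with $v$ simple and $u$ not a junction, a link from the tile of $D_u$ adjacent to $D_v$ into $D_v$;
\item for each influencer $x$ of a confluence, a link from $D_x$ through her spoke to the hub;
\item a link from each hub to each of its sectors.
\end{itemize}
Links join base points and pass transversally from one listed tile to the next. Those of the first two kinds are \emph{forward links}. By Lemma~\ref{steps}, a forward link never leaves a territory.

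The \emph{replay} of experiment $i$ builds a graph $\Gamma$ in $\Sigma$, starting from the empty graph. Process the agents of $S_i$ other than junctions in the order of adoption, breaking ties arbitrarily.
\begin{enumerate}
\item For a port influenced by her junction, add her base point as an isolated vertex, called a \emph{source}.
\item For any other simple agent, add her base point and the link of one strong arc from an earlier adopter.
\item For a confluence, add, one at a time, the links to the hub from all influencers who adopted earlier. Then add the links from the hub to the sectors.
\end{enumerate}
A link is always added together with its endpoint, and its starting point is already present.

At any moment, a \emph{cluster} is a component of the preimage of $\Gamma$ in $\widehat\Sigma$. We keep the names source, link, and hub for their lifts. Every cluster contains a source. A link is \emph{merging} if both of its ends are present before it is added and its lifts join distinct clusters. A merging link is a forward link ending at a hub.

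\begin{lemma}\label{merging}
Each replay has at most $3(p+2g)$ merging links.
\end{lemma}
\begin{proof}
Let their number be $\mu>0$. The links that introduce new vertices form a forest with one tree for each source. Consider the graph on $\Pi$ made of this forest, the merging links, and an isolated vertex at each junction. For this graph $V-E\le p-\mu$.

A face around an isolated junction is not a disc. Thus a disc face lies in $\Sigma$ and is not the only face. The links that occur exactly once on its boundary walk therefore contain a cycle, and hence include a merging link.

Suppose that merging links occur at most twice on this walk. Then each of them occurs once. Let $e$ be the one added last. The rest of the walk is homotopic in $\Sigma$ to $e$, with its ends fixed. After cancelling backtracks in the forest, it uses only links added before $e$. Hence the two ends of a lift of $e$ were already in one cluster, a contradiction.

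Thus there are at most $2\mu/3$ disc faces, and~(\ref{euler}) gives $p-\mu/3\ge2-2g$.
\end{proof}

\begin{lemma}\label{barrier}
Suppose that all sources of a cluster $K$ lie on the inner side of a lifted wall $\ell$. Then so do $K$ and every forward link starting in $K$.
\end{lemma}
\begin{proof}
A forward link cannot cross $\ell$ from its inner side, because it would leave a territory. By induction on the order in which the parts of $K$ were added, it remains to consider a link from a hub to a sector.

Let this link lie in a lift $D$ of $D_v$. The links from the earlier influencers of $v$ to the hub of $D$ belong to $K$ and were added before. So the interiors of their spokes and of the hub lie on the inner side. Suppose that $\ell$, a lift of a wall of $j$, meets the interior of $D$. The copy of $D_v\cap Y_j$ in $D$ then touches $\ell$ from the outer side. It avoids $\ell$ and is connected by Lemma~\ref{gap}, so it lies on the outer side. By Lemma~\ref{spoke}, however, it contains the interior of one of those spokes. This contradiction shows that the whole interior of $D$ lies on the inner side.
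\end{proof}

Let $Z$ be the set of hubs at which a merging link ends in at least one replay. By Lemma~\ref{merging},
$$|Z|=O(m^4(k+g)).$$
The base points of the ports and of the hubs in $Z$, as well as their lifts, are \emph{marked}.

\subsection{Straightening the Walls}

From the interior of each hub in $Z$, remove a small open disc that has the base point on its boundary and whose closure otherwise avoids the links. Call the resulting surface $\Sigma^\circ$. All marked points of $\Sigma$ lie on $\partial\Sigma^\circ$, and none lies on a wall.

We use the following standard facts about a compact connected orientable surface with nonempty boundary; see~\cite[Chapter~1 and Appendix]{b92} and~\cite{e66}.
\begin{enumerate}
\item It has a hyperbolic metric with strictly convex boundary. (Take a round disc, or a uniform neighbourhood of the convex core of a complete surface with funnels.) Its universal cover is then a convex subset of the hyperbolic plane.
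\item Take finitely many disjoint simple proper arcs and simple closed curves, such that no closed curve bounds a disc and no two bound an annulus. Some isotopy of the surface, fixed on the boundary, takes all of them to geodesics.
\end{enumerate}

Fix such a metric on $\Sigma^\circ$. By Lemma~\ref{walls}, for each $j$ there is a homeomorphism $h_j$, isotopic to the identity relative to $\partial\Sigma^\circ$, that takes the walls of $j$ to geodesics. We call these the \emph{straight walls} of $j$. Extend $h_j$ by the identity over the small discs, and let
$$U'_j=h_j(U_j\cap\Sigma).$$
In the interior of $\Sigma$, two straight walls either coincide as sets or meet only transversally.

Let $\Delta$ be the universal cover of $\Sigma^\circ$, drawn in the Klein model, where geodesics are straight segments. Its closure $\overline\Delta$ is a convex closed disc. We also write $h_j$ for the lifts to $\Delta$ and to $\widehat\Sigma$ obtained by lifting the isotopy. They fix all marked points. On $\Delta$, the map $h_j$ moves points a bounded hyperbolic distance, so it extends to $\overline\Delta$ by the identity on the boundary circle. Therefore:
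\begin{itemize}
\item[$(*)$] $h_j$ takes each lift in $\Delta$ of a wall of $j$ to the chord with the same ends. It takes each side of the lift to the side of the chord that spans the same arc of $\partial\overline\Delta$.
\end{itemize}

\begin{lemma}\label{transfer}
Let $\pi$ be a path of links in $\widehat\Sigma$ between distinct marked points. There is a path $\pi'$ with the same ends and with interior disjoint from $\partial\widehat\Sigma$ that has the following property. For every $j$ and every lifted wall $\ell$ of $j$, if $\pi$ avoids $\ell$, then $\pi'$ avoids $h_j(\ell)$.
\end{lemma}
\begin{proof}
The preimage of $\Sigma^\circ$ in $\widehat\Sigma$ is covered by $\Delta$. Lift $\pi$ to $\Delta$, join its ends by a segment, and let $\pi'$ be the projection of this segment. If $\pi$ avoids $\ell$, then the two ends lie on the same side of every lift of $\ell$ to $\Delta$. By $(*)$, the segment avoids all the corresponding chords.
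\end{proof}

\begin{lemma}\label{straightroots}
Every point of $U'_i\setminus U'_j$ that is not on a straight wall of $i$ can be joined to $\partial\Sigma$ by a path that avoids the straight walls of $i$ and $j$.
\end{lemma}
\begin{proof}
We may assume that the point lies in $\Sigma^\circ$. Lift it to $\Delta$. The lift lies in $h_i(W)\cap h_j(Y)$, where $W$ is a component of the complement of the lifted walls of $i$ lying over $U_i$, and $Y$ is a component of the complement of the lifted walls of $j$ lying over $Y_j$. Both $h_i(W)$ and $h_j(Y)$ are convex, since they are cut out by chords.

Suppose that $W\cap Y=\varnothing$. Then $Y$ lies beyond one of the walls bounding $W$. Let $H$ be the open side of this wall that contains $W$. Since $H$ is connected and misses $Y$, it lies beyond one of the walls bounding $Y$. Let $H'$ be the open side of that wall that contains $Y$. The sets $H$ and $H'$ are disjoint, so the arcs of $\partial\overline\Delta$ that they span have disjoint interiors. By $(*)$, $h_i(H)\cap h_j(H')=\varnothing$, a contradiction.

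Thus $W\cap Y\ne\varnothing$. Project an interior point of $W\cap Y$ to $\Sigma^\circ$. By Lemma~\ref{roots}, a path in $\operatorname{int}(U_i)\setminus U_j$ leads from there to an observed agent. Stop this path when it first meets $\partial\Sigma$, and detour around the small discs, each of which lies inside a tile. Lifting the path shows that $W\cap Y$ contains a point over $\partial\Sigma$. This point is fixed by $h_i$ and $h_j$, so it belongs to the convex set $h_i(W)\cap h_j(Y)$. A segment in this set projects to the required path.
\end{proof}

\begin{lemma}\label{crossings}
For $i\ne j$, the straight walls of $i$ cross those of $j$ at $O(m^4(k+g))$ points.
\end{lemma}
\begin{proof}
Let $c$ be the number of transversal crossings in the interior of $\Sigma$. Consider the graph on $\Pi$ formed by $\partial\Sigma^\circ$ and the straight walls of $i$ and $j$. All degrees are at least two and the crossings have degree four, so $V-E\le-c$. The number $B$ of faces whose closures meet $\partial\Sigma^\circ$ is $O(p+|Z|)$.

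Any other disc face is a geodesic polygon in $\Sigma^\circ$ whose sides alternate between $i$ and $j$. A hyperbolic surface has no geodesic disc with zero or two corners, so the face has at least four. By Lemma~\ref{straightroots}, it lies in both of $U'_i,U'_j$ or in neither. Only two of the four angles at a crossing are of this kind. Hence there are at most $c/2$ such faces, and~(\ref{euler}) gives $-c+B+c/2\ge2-2g$. Therefore, $c\le2B+4g$.
\end{proof}

\subsection{Canonical Social Network}

A \emph{cell} is a component of the complement in $\Sigma$ of all straight walls. A \emph{crossing} is an interior point of $\Sigma$ where at least two distinct geodesics among the straight walls meet. For a port $x$, let $c(x)$ be the cell containing her base point. Since $h_j$ fixes this point, $c(x)\subseteq U'_j$ if and only if $D_x\subseteq U_j$.

\begin{definition}\label{canonical}
The agents of the canonical network $N'$ are the cells, the crossings, and the junctions. Its thresholds and nonzero weights are as follows.
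\begin{enumerate}
\item Each cell has threshold $1$. A cell $c$ has influence $1$ on a cell $c'$ if they share a side and every $U'_j$ containing $c$ contains $c'$.
\item A crossing with $2d$ angles has threshold $d+1$. The influence of a cell on it is the number of these angles that the cell occupies. The crossing has influence $1$ on each such cell.
\item A junction $v$ keeps her threshold. For each influencer $x$ of $v$ in $N$, the weight $w(x,v)$ is added to the influence of $c(x)$ on $v$. For each port $x$ influenced by $v$ in $N$, the junction has influence $1$ on $c(x)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{size}
Network $N'$ has genus at most $g$ and $O(m^6(k+g))$ agents.
\end{lemma}
\begin{proof}
Place a vertex in each cell and join it, within the cell, to the required sides, angles, and base points. This gives a drawing of $N'$ on $\Pi$. By Lemmas~\ref{walls} and~\ref{crossings}, the arrangement formed by the straight walls and $\partial\Sigma$ has $O(m^6(k+g))$ vertices and edges. Each cell borders an edge, and each edge borders at most two cells.
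\end{proof}

\begin{lemma}\label{upper}
An observed agent who adopts in experiment $j$ on $N'$ belongs to $S_j$.
\end{lemma}
\begin{proof}
Let $C$ consist of the cells contained in $U'_j$, the crossings interior to $U'_j$, and the junctions $v$ with $D_v\subseteq U_j$. By~(\ref{observed}), $C\cap T=S_j\cap T\supseteq A_j$. It suffices to show that $C$ is closed in $N'$.

A cell outside $C$ has no influencer in $C$. For influencers that are cells or crossings this is immediate, and for junctions it follows from Lemma~\ref{steps}. At a crossing outside $C$ with $2d$ angles, either none or exactly $d$ of the angles lie in $U'_j$.

Finally, let $v\notin C$ be a junction, so that $v\notin S_j$. If an influencer $x$ of $v$ in $N$ is not in $S_j$, then the interiors of $D_x$ and $D_v$ lie in one component of $\Pi\setminus U_j^0$. Hence $c(x)\notin C$. The pressure of $C$ on $v$ in $N'$ is therefore at most the pressure of $S_j$ on $v$ in $N$, which is less than $\theta(v)$.
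\end{proof}

For the converse, fix $i$. Call a cell \emph{active} if it eventually adopts in experiment $i$ on $N'$. Let $R$ be the interior, relative to $\Sigma$, of the union of the closures of the active cells. A \emph{domain} is a component of the preimage of $R$ in $\widehat\Sigma$. The next lemma says that a domain has supporting lines, as a convex set does.

\begin{lemma}\label{convex}
Let $\Omega$ be a domain that meets $\partial\widehat\Sigma$. Every frontier point of $\Omega$ in the interior of $\widehat\Sigma$ lies on a lifted straight wall that has all of $\Omega$ on its inner side.
\end{lemma}
\begin{proof}
We work in the interior of $\widehat\Sigma$, which is a plane. In this proof, ``wall'' means a lifted straight wall.

\emph{The frontier.} Each edge of the frontier separates an active cell from an inactive one. By item~1 of Definition~\ref{canonical}, the edge lies on a wall that has the active cell on its left. By item~2, at a frontier crossing with $2d$ angles, at most $d$ angles are active. Thus either the frontier continues straight through the crossing, or $\Omega$ has there one or more \emph{tips}, each with total angle less than a straight angle.

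Cut off each tip with a short arc near its crossing, and call the remaining connected set $\Omega^-$. Its frontier is a disjoint union of simple closed curves and properly embedded lines. Let $\beta$ be one of them, oriented with $\Omega^-$ on the left. If $\beta$ is closed, then its right side is the bounded one, because $\Omega$ meets $\partial\widehat\Sigma$.

The curve $\beta$ consists of \emph{sides} separated by short arcs. For each side, choose a wall that contains it and has the same direction. Beyond each end of the side, this wall continues as a \emph{ray}, which starts on the right of $\beta$.

We claim that no ray meets $\beta$ again. The claim implies that the chosen walls avoid $\Omega^-$. They then avoid $\Omega$ as well, since a wall entering a tip also enters $\Omega^-$. Every frontier point lies on a wall chosen for some $\beta$, so the lemma follows.

\emph{A returning ray.} Suppose that a ray $\rho$ returns to $\beta$, and stop it at the first return. Together with an arc of $\beta$, it bounds a closed disc $D$ on the right of $\beta$. Call the pair $(\rho,D)$ \emph{aligned} if this arc leaves the origin of $\rho$ along the adjacent short arc.

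If the pair is not aligned, then the arc contains the whole side that $\rho$ extends, because a wall does not meet itself. The ray at the other end of this side starts into $D$. It must leave $D$ and cannot meet $\rho$. It therefore returns to $\beta$ and cuts off an aligned pair.

Choose an aligned pair whose arc of $\beta$ meets as few short arcs as possible. Assume that $\rho$ extends its side forwards; the other case is symmetric. Let $\ell$ be the wall of $\rho$, and let $\ell'$ be the wall of the next side of $\beta$. They cross at the vertex $q$ of the tip between the two sides.

Follow $\ell'$ forwards from $q$. It enters $D$ and runs along the next side. Since it cannot stay in $D$ forever, it either meets $\rho$ again or first returns to $\beta$ as a ray. The second possibility gives an aligned pair meeting fewer short arcs. Hence $\ell'$ meets $\rho$ again, for the first time at a point $q'$.

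\emph{The contradiction.} The arcs of $\ell$ and $\ell'$ from $q$ to $q'$ are both directed forwards, and they form a simple closed curve. Let $\ell$ and $\ell'$ be walls of $a$ and $b$, respectively. At $q$, consider the angle between the two forward directions and the angle opposite to it. One lies over $U'_a\setminus U'_b$, and the other lies over $U'_b\setminus U'_a$. They are on different sides of the closed curve, so one of them is inside it. A point of that angle cannot reach $\partial\widehat\Sigma$ without meeting $\ell$ or $\ell'$. This contradicts Lemma~\ref{straightroots}.
\end{proof}

\begin{lemma}\label{reach}
Every observed agent in $S_i$ adopts in experiment $i$ on $N'$.
\end{lemma}
\begin{proof}
We prove the following statement by induction along the replay of experiment $i$:
\begin{quote}
All marked points of a cluster $K$ lie in one domain $\Omega(K)$.
\end{quote}
Since $K$ contains a source, such a domain meets $\partial\widehat\Sigma$.

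Suppose that the statement holds at some moment. We first show that if a forward link leads from a cluster $K$ to a marked point $y$, then
\begin{equation}\label{forward}
y\in\Omega(K).
\end{equation}
Assume otherwise. Let $\pi$ run from a source of $K$, through $K$ and this link, to $y$. The path $\pi'$ of Lemma~\ref{transfer} meets the frontier of $\Omega(K)$. It does not do so at an end, because marked points lie in lifted cells. By Lemma~\ref{convex}, $\pi'$ therefore meets a lifted straight wall $h_j(\ell)$ that has $\Omega(K)$ on its inner side.

All sources of $K$ lie in $\Omega(K)$ and are fixed by $h_j$. So they lie on the inner side of $\ell$. By Lemma~\ref{barrier}, $\pi$ avoids $\ell$. Then $\pi'$ avoids $h_j(\ell)$, a contradiction. This proves~(\ref{forward}).

Now consider the next addition to $\Gamma$.

\emph{Case I: a source is added.} Let $v\in S_i$ be its junction. Either $v\in A_i$, or the influencers who adopt before $v$ in $N$ have total weight at least $\theta(v)$. Their base points are marked and already belong to $\Gamma$, so their cells are active. Thus $v$ adopts in $N'$ and activates the cell of the source.

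\emph{Case II: a link introduces a new vertex.} If this vertex is marked, then the link is a forward link, and~(\ref{forward}) applies.

\emph{Case III: a link joins existing vertices.} If it is not merging, no cluster gains a marked point. If it is merging, it ends at a marked point. Hence, whenever a lift leads from $K$ to $K'$, statement~(\ref{forward}) gives $\Omega(K)=\Omega(K')$. All clusters that are joined together thus have the same domain.

This completes the induction. At the end of the replay, the argument of Case~I applies to every junction in $S_i$, and in particular to the observed ones.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{main}
Let $N$ be a social network of genus at most $g$, let $T$ be a set of $k\ge1$ of its agents, and let $A_1,\dots,A_m\subseteq T$, where $m\ge1$. There is a social network of genus at most $g$, whose agents include $T$, that has the same sets $A_i^*\cap T$ as $N$ and has $O(m^6(k+g))$ agents. The implied constant is absolute.
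\end{theorem}
\begin{proof}
Prepare $N$ as in Lemma~\ref{prepare} and take the canonical network $N'$. It agrees with $N$ by Lemmas~\ref{upper} and~\ref{reach}. Lemma~\ref{size} bounds its genus and size.
\end{proof}

\section{Decidability}\label{decidability}

We first note that real weights can be replaced by short rational ones.

\begin{lemma}\label{bits}
A network with $s$ agents has the same dynamics as a network on the same agents, with no additional arcs, whose description has length polynomial in $s$.
\end{lemma}
\begin{proof}
For each $v$, regard $\theta(v)$ and the weights of the arcs into $v$ as nonnegative unknowns. Require $\|X\|_v\ge\theta(v)$ for every set $X$ that reaches the original threshold, and $\|X\|_v\le\theta(v)-1$ for every other set. A multiple of the original values solves this system. The feasible polyhedron therefore has a vertex. All coefficients belong to $\{0,1,-1\}$, so by Cramer's rule the coordinates of this vertex have polynomial length.
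\end{proof}

\begin{theorem}\label{complexity}
For each fixed $g\ge0$, the logic $L_g$ is decidable and coNP-complete. Deciding whether a list of observations holds in some network of genus at most $g$ is NP-complete.
\end{theorem}
\begin{proof}
The truth of a formula depends only on the sets $A_i^*\cap T$, where $T$ is its set of names and the $A_i$ are the left sides of its atomic formulas. By Theorem~\ref{main} and Lemma~\ref{bits}, a formula satisfiable in genus at most $g$ has such a model with a description of polynomial length. One can guess this model and a rotation system for its graph, and check the genus and the formula in polynomial time. Thus satisfiability is in NP.

It remains to reduce CNF satisfiability to satisfiability of observations. We use the fact that the genus of a graph is the sum of the genera of its blocks~\cite{bhky62}. For each variable $x$, take a copy of $K_5$, delete one edge, and call its ends $x$ and $\bar x$. Let $H$ be the disjoint union of these planar graphs and $g$ copies of $K_5$. Regard each clause $C$ as a set of vertices of $H$. With new names $c$ and $t_C$, consider
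$$\kappa_H\wedge\bigwedge_C\big(c\rhd t_C\;\wedge\;C\rhd t_C\;\wedge\;\neg((V'\setminus C)\rhd t_C)\big).$$

Suppose that the clauses have a satisfying assignment. Extend the network of Proposition~\ref{minor} with the agents $c$ and $t_C$, all with threshold $1$. Let $c$ and one true literal of $C$ each have influence $1$ on $t_C$. The observations hold. All blocks are planar except for $g$ subdivisions of $K_5$, so the genus is $g$.

Conversely, suppose that the observations hold in a network of genus at most $g$. Take the sets $B_v$ and $M_e$ from the proof of Proposition~\ref{minor}. By Lemma~\ref{path}, the graph contains a path from $c$ to a member of $C$ that avoids $(V'\setminus C)^*$. This path avoids every $M_e$ and every $B_v$ with $v\notin C$. Stop it at the first set $B_v$ that it meets, and select the literal $v\in C$.

If both $x$ and $\bar x$ were selected, the two paths would supply the missing edge between $B_x$ and $B_{\bar x}$. The graph would then have $g+1$ disjoint copies of $K_5$ as a minor, which is impossible. Hence the selected literals are consistent, and they satisfy all clauses.
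\end{proof}

\section{Lower Bound}\label{lowersection}

Although signals cannot cross in the plane, feedback allows a planar network to store an exponential amount of observable information.

\begin{theorem}\label{lower}
The entire influence relation of a planar network on $k$ observed agents is reproduced by a planar network with $2^{O(k)}$ agents. For some planar networks, every network that reproduces it, planar or not, has $2^{\Omega(k)}$ agents.
\end{theorem}
\begin{proof}
The first claim is Theorem~\ref{main} with $m=2^k$.

For the second, we construct a \emph{counter} with $n$ input agents and output agents $y_0,\dots,y_M$, where $M=2^n$. It is drawn in a disc with the outputs in this order on the boundary. If the seeded inputs are the binary digits equal to $1$ of a number $r<M$, then $y_a$ adopts exactly when $r\ge a$. For $n=0$, take two isolated agents with thresholds $0$ and $1$.

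To add a new leading digit $b$, attach a triangular grid of agents $c_{a,e}$, where $0\le a\le e\le M$, along the diagonal $c_{a,a}=y_a$. For $a<e$, use the rules
\begin{align*}
c_{a,e}&\Leftarrow c_{a+1,e}\vee(c_{a,e-1}\wedge c_{a-1,e})&&\text{if }a\ge1,\\
c_{0,e}&\Leftarrow c_{1,e}\vee c_{0,e+1},
\end{align*}
where $c_{0,M+1}$ stands for $b$. These are threshold rules; the first has weights $2,1,1$ and threshold $2$. Agent $c_{a,e}$ adopts exactly when
$$r\ge e,\qquad\text{or}\qquad b\text{ is seeded and }r\ge a.$$
Indeed, the rules preserve this condition. If $r\ge e$, adoption spreads to $c_{a,e}$ from $c_{e,e}$. If $b$ is seeded, then all $c_{0,e}$ adopt, and the rows $a\le r$ follow by induction on $a$ and $e$. The agents $c_{0,0},\dots,c_{0,M},c_{1,M},\dots,c_{M,M}$, along the other two sides of the triangle, are the outputs of the next counter.

Now let $f:\{0,\dots,M-1\}\to\{0,1\}$ be arbitrary. Place two counters, with outputs $y_a$ and $y'_a$, on opposite sides of a path $d_0,\dots,d_{M-1}$. Let $d_a$ adopt if her predecessor does, or if $f(a)=1$ and both $y_a$ and $y'_{M-1-a}$ adopt. The network is planar. Seed the first counter with $r$ and the second with $M-1-r$. Then $y_a$ and $y'_{M-1-a}$ both adopt only for $a=r$. Thus $d_{M-1}$ adopts exactly when $f(r)=1$.

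Observing the $2n$ inputs and $d_{M-1}$, we obtain $2^{2^n}$ different influence relations. By Lemma~\ref{bits}, networks with at most $s$ agents give at most $2^{s^{O(1)}}$ relations. Hence some $f$ requires $s=2^{\Omega(n)}$. For even $k$, add an isolated observed agent.
\end{proof}

The proof uses only $m=2^n$ seed sets and $k=2n+1$ observed agents. Therefore, the factor $m^6$ in Theorem~\ref{main} cannot be replaced by $m^{o(1)}$.

\section{Conclusion}\label{conclusion}

We have shown that the genus of a threshold network imposes laws on influence however many agents are hidden, and that for each orientable surface these laws can be decided. The reason is that polynomially many hidden agents explain any list of observations that can be explained on that surface.

We have not tried to optimize the exponent in Theorem~\ref{main}. We also do not give an axiom scheme for $L_g$ with a simple combinatorial meaning, and it would be interesting to find one. Finally, Proposition~\ref{minor} gives laws for every proper minor-closed class of graphs, while our decision procedure depends on a surface. We do not know whether the logic of influence is decidable for every such class.

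\end{document}
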